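\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vv}{\mathsf{v}}

\begin{document}

\title{Chi-square approximation of the power spectrum of random points on the sphere, up to the critical frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many Sobolev tests of uniformity can be treated as jointly independent. For $n$ uniform points on $\Sp^q$, $q\ge2$, the first $L$ entries of the empirical angular power spectrum are close in total variation to independent chi-square variables when $L\le n^{2/q}/(\log n)^{A}$, with $A=A(q)$. The distance tends to one when $L/n^{2/q}\to\infty$, and on $\Sp^2$ a logarithmic loss is unavoidable. On $\Sp^2$ the result covers $n^{1-o(1)}$ statistics of a sample with $2n$ degrees of freedom. Poisson samples and needlet $U$-statistics follow. The proof combines a dimension-free integration by parts formula with an expansion over trees that removes the square-root barrier of the usual Stein--Malliavin bound.
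\end{abstract}

\section{Introduction and Overview}

\subsection{Motivations}

This paper concerns the joint law of the empirical angular power spectrum $T_1,T_2,\dots$ of $n$ independent uniform points on the sphere $\Sp^q$. Sobolev tests of uniformity, needlet tests and pair correlation statistics are all computed from this sequence. For fixed $L$, the variables $T_1,\dots,T_L$ converge to independent chi-squares, that is, to the spectrum of Gaussian white noise \cite{Gine}. In high-frequency procedures $L$ grows with $n$, and the spectrum is processed nonlinearly: one takes maxima, thresholds it, or selects multipoles from the data \cite{Jupp}. One therefore wants to know how far the \emph{whole} spectrum can be replaced by that of white noise.

Bourguin, Durastanti, Marinucci and Peccati \cite{BDMP}, building on \cite{DMP}, asked how many such procedures can be run together without losing the Gaussian calibration. They treated vectors of needlet averages of the spectrum, in a smooth distance, at frequencies $L=o(n^{1/q})$. Their condition says that a cap of radius $1/L$ contains many points. We show that the critical frequency is $n^{2/q}$, up to logarithms, for all individual multipoles at once and in total variation. This is the frequency at which the whole sample ceases to contain many \emph{pairs} at distance $1/L$.

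Such a statement cannot be read off a total variation limit theorem for the harmonic coefficients. There are about $L^q$ of them, and their joint law is singular once their number exceeds $qn$. On $\Sp^2$ the spectrum itself has a singular law for $L>2n$, and our result comes within a power of $\log n$ of this bound.

Related work deals with fewer statistics or with weaker distances. The coefficients at one high multipole of a Poisson sample are studied in \cite{BDMT}, and a fixed number of periodogram ordinates of a Euclidean point process in \cite{YG}. General vectors of degenerate $U$-statistics have been treated in smooth distances \cite{DP} and over rectangles \cite{IK}; see also \cite{CH} for approximation by Gaussian chaos, and \cite{CYZ} for convex sets in the nondegenerate case. Bounds over rectangles allow very large dimensions, but do not control general functions of the vector. Our question is closer in spirit to the total variation transition between Wishart and Gaussian matrices \cite{BDER}. We know of no earlier threshold of this kind for the spectrum of a spherical sample.

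The main obstacle is that the normalized Malliavin matrix of the spectrum has about $L^2$ off-diagonal entries of size $n^{-1/2}$. The usual Stein--Malliavin bound is therefore of no use beyond $L=\sqrt n$. We integrate the error by parts about $\log n$ times, in the spirit of the iterated Gamma operators of Nourdin and Peccati \cite{NP}. Each step rotates a group of sample points rigidly while one further point stays fixed. The Laplacian is then inverted only at the highest frequency, which is what allows all scales to be handled together. The errors are indexed by trees and by graphs with one cycle, and they decay geometrically. The derivatives that accumulate on the test function are then removed at a cost that does not depend on $L$.

\subsection{$U$-statistics and total variation}

Fix $q\ge2$. Integrals $dx$ refer to the uniform probability on $\Sp^q$, and $X_1,\dots,X_n$ are independent with this law. For a kernel $f$ of $w$ variables, not necessarily symmetric, put
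\[
\Sigma(f)=\sum_{i_1,\dots,i_w\ \mathrm{distinct}}f(X_{i_1},\dots,X_{i_w}).
\]
Kernels and random variables may take values in arrays. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and product of arrays, $\|f\|_2$ for the $L^2$ norm of a kernel, and $\|G\|=(\E|G|^2)^{1/2}$. The total variation distance is $d_{TV}(V,V')=\sup_B|\mathbb P(V\in B)-\mathbb P(V'\in B)|$, over Borel sets $B$. Constants $C$ depend only on $q$ and may change from line to line.

\subsection{Spherical harmonics}

Let $\cH_\ell$ be the space of spherical harmonics of degree $\ell$, with real orthonormal basis $(Y_{\ell m})_m$. Its dimension satisfies $2\ell+1\le d_\ell\asymp\ell^{q-1}$, and $-\Delta=\lambda_\ell:=\ell(\ell+q-1)$ on $\cH_\ell$. The rotation invariant kernels $p_\ell(x,y)=d_\ell^{-1/2}\sum_mY_{\ell m}(x)Y_{\ell m}(y)$ satisfy
\begin{equation}\label{repro}
p_\ell(x,x)=\sqrt{d_\ell},\qquad \int p_\ell(x,y)p_{\ell'}(y,z)\,dy=\delta_{\ell\ell'}\,d_\ell^{-1/2}p_\ell(x,z).
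\end{equation}
The empirical coefficients, the power spectrum and its centred version are
\[
S_{\ell m}=\frac1{\sqrt n}\sum_{i=1}^nY_{\ell m}(X_i),\qquad T_\ell=\sum_mS_{\ell m}^2,\qquad U_\ell=\frac{T_\ell-d_\ell}{\sqrt{d_\ell}}=\frac1n\Sigma(p_\ell).
\]
We denote by $\partial_\alpha$ the generators of rotations in the $\binom{q+1}2$ coordinate planes. They are skew-adjoint, preserve each $\cH_\ell$, and satisfy $\sum_\alpha\partial_\alpha^2=\Delta$. A rotation of the sphere transforms the family $(\partial_\alpha)$ by an orthogonal matrix. We write $\partial^x_\alpha$ for the action on a variable $x$, and $\partial_{i\alpha}$ for the action on $X_i$.

\subsection{Statement of the main results}

\subsubsection{Fixed sample size}

Let $T_1^*,T_2^*,\dots$ be independent, with $T^*_\ell\sim\chi^2_{d_\ell}$, and set
\[
\delta(n,L)=d_{TV}\big((T_1,\dots,T_L),(T_1^*,\dots,T_L^*)\big).
\]
This is nondecreasing in $L$.

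\begin{theorem}\label{main}
Let $q\ge2$ and $\gamma=1/(24(q+2)^2)$. For all $n\ge3$ and $L\ge1$,
\[
\delta(n,L)\le C(\log n)^{22}\Big(\frac{L^q}{n^2}\Big)^{\gamma}.
\]
In particular, there is $A=A(q)$ such that $\delta(n,L)\to0$ whenever $L\le n^{2/q}/(\log n)^A$.
\end{theorem}

The exponent $2/q$ is optimal, and on $\Sp^2$ the logarithm cannot be removed.

\begin{theorem}\label{lower}
Let $n\to\infty$ and $L=L(n)$. Then $\delta(n,L)\to1$ in each of the following cases:
\begin{enumerate}
\item[(i)] $q\ge2$ and $L/n^{2/q}\to\infty$;
\item[(ii)] $q=2$ and $L\sqrt{\log n}/n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
A window of logarithmic width remains between the two theorems, and we do not locate the transition inside it. The exponents $22$ and $\gamma$ have not been optimized. The proof uses rotation invariance, so it requires the whole sphere to be observed.
\end{remark}

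\subsubsection{Poissonized case and needlet-based $U$-statistics}

Consider a homogeneous Poisson process on $\Sp^q$ with $N$ points, where $\E N=R\ge6$. Define $T_\ell$ as above with $n=N$, and $T_\ell=0$ if $N=0$. Take the $T_\ell^*$ independent of $N$.

\begin{corollary}\label{poisson}
We have
\[
d_{TV}\big((N,T_1,\dots,T_L),(N,T_1^*,\dots,T_L^*)\big)\le C(\log R)^{22}(L^q/R^2)^\gamma .
\]
The distance tends to one under either condition of Theorem \ref{lower}, with $R$ in place of $n$.
\end{corollary}

Indeed, the distance equals $\E\,\delta(N,L)$, and $\mathbb P(N\notin[R/2,2R])\le4/R$.

\begin{remark}
The needlet statistics $U_j^{(2)}$ of \cite{BDMP} are constant multiples of $N\sum_\ell b^2(\ell/B^j)(T_\ell-d_\ell)$, where $b$ is supported in $[1/B,B]$. Corollary \ref{poisson} describes their joint law at all levels with $B^{j}\le R^{2/q}/(\log R)^A$, whereas \cite{BDMP} requires $B^j=o(R^{1/q})$. More generally, \emph{every} test based on $T_1,\dots,T_L$, however it selects and combines multipoles, can be calibrated with independent chi-squares. The error in its level is at most the bound above.
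\end{remark}

\subsection{Plan of the paper}

Theorems \ref{main} and \ref{lower} are proved in Sections \ref{s:main} and \ref{s:lower}. Section \ref{s:aux} contains the estimates used in Section \ref{s:main}: inequalities for zonal kernels, the integration by parts formula, and bounds for $U$-statistics indexed by graphs.

\section{Proof of Theorem \ref{main}}\label{s:main}

With a large constant $C_1=C_1(q)$, put
\[
\theta=L^q/n^2,\qquad \ell_0=\lceil\theta^{-6\gamma}\rceil,\qquad L_0=\ell_0^{q+1},\qquad \eta=C_1\ell_0^{-1/2},\qquad K=\lceil\log n\rceil .
\]
Since $\theta\ge n^{-2}$, we may assume that $n$ is large and that $(\log n)^{22}\theta^\gamma\le1$. Then
\begin{equation}\label{par}
\eta\le(\log n)^{-30},\qquad \eta^{1/3}\le C\theta^\gamma,\qquad \ell_0^{(q+2)^2}\le C\theta^{-1/4}\le C\sqrt n,\qquad L/n\le\sqrt\theta .
\end{equation}

We replace the multipoles by Gaussian ones, one block $\cA$ at a time. The lowest multipoles are represented by their coefficients, indexed by $\cC_1$. The others are represented by their power, indexed by $\cC_2$. There are two situations.
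\begin{enumerate}
\item[(I)] $M=L_0$, \ $\cC_1=\{(\ell,m):1\le\ell\le M\}$, \ $\cC_2=\emptyset$, \ $\cA=\{1,\dots,M\}$.
\item[(II)] $L_0<M\le L$, \ $\cC_1=\{(\ell,m):1\le\ell\le\ell_0\}$, \ $\cC_2=\{\ell_0+1,\dots,M\}$, \ $\cA=\{a:M/2<a\le M\}$.
\end{enumerate}
By \eqref{par}, if $C_1$ is large enough, then in both situations
\begin{equation}\label{small}
\frac1{\ell_0}+\frac{M+|\cC_1|}n+\frac{M^q\log n}{n^2}\le\eta^2,
\end{equation}
and moreover
\begin{equation}\label{small2}
\frac{M^2|\cC_1|}{\sqrt n}\le\eta\quad\text{in (I)},\qquad\qquad |\cC_1|\Big(\frac Mn+\frac1M\Big)\le\eta^2\quad\text{in (II)}.
\end{equation}
Let $\cC=\cC_1\cup\cC_2$, write $\lambda_{(\ell,m)}=\lambda_\ell$, and define $F=(F_c)_{c\in\cC}$ by
\[
F_c=\mu_cS_c,\quad \mu_c=\frac M{\sqrt{\lambda_c}}\quad(c\in\cC_1),\qquad\qquad F_c=\mu_cU_c,\quad\mu_c=\frac M{2\sqrt{\lambda_c}}\quad(c\in\cC_2).
\]
Let $F^*$ be obtained from $F$ by replacing the vectors $S_\ell=(S_{\ell m})_m$, $\ell\in\cA$, by independent standard Gaussian vectors $Z_\ell$, independent of the sample. We shall prove that
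\begin{equation}\label{goal}
d_{TV}(F,F^*)\le\varepsilon:=C(\log n)^{21}\eta^{1/3}.
\end{equation}
Since $(T_1,\dots,T_M)$ is a function of $F$, situation (I) then gives $\delta(n,L_0)\le\varepsilon$, and situation (II) gives $\delta(n,M)\le\delta(n,\lfloor M/2\rfloor)+\varepsilon$. At most $C\log n$ iterations prove the theorem.

Set $y_{c\alpha}=\lambda_c^{-1/2}\partial_\alpha Y_c$ and $e_{c\alpha}(x,y)=\lambda_c^{-1/2}\partial^x_\alpha p_c(x,y)$. The matrix $J_{i\alpha,c}=M^{-1}\partial_{i\alpha}F_c$ is given by
\begin{equation}\label{jac}
J_{i\alpha,c}=\frac{y_{c\alpha}(X_i)}{\sqrt n}\quad(c\in\cC_1),\qquad\qquad J_{i\alpha,c}=\frac1n\sum_{j\ne i}e_{c\alpha}(X_i,X_j)\quad(c\in\cC_2),
\end{equation}
and $\Gamma=J^\top J$ is the Malliavin matrix. Since $p_c$ is symmetric and rotation invariant,
\begin{equation}\label{anti}
e_{c\alpha}(x,y)=-e_{c\alpha}(y,x).
\end{equation}
Let $\cP_m$ be the span of the products $\prod_ih_i(X_i)$ with $h_i\in\cH_{\ell_i}$, where at most $m$ of the $\ell_i$ are nonzero and all are at most $mM$. Then $\cP_m\cP_{m'}\subset\cP_{m+m'}$ and $\partial_{i\alpha}\cP_m\subset\cP_m$. The entries of $J$ lie in $\cP_2$. For a smooth function $\phi$ of $F$, put
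\[
[\phi]=\sup|\phi|+2^{-(\log n)^3}\sum_{j=1}^{K+2}\sup|\nabla^j\phi|,
\]
with suprema over the range of $F$. Proposition \ref{ibp} states that, for $1\le k\le K+2$ and every array $G$ indexed by $\cC^k$ with entries in $\cP_{K+2}$,
\begin{equation}\label{IBP}
|\E\langle G,\nabla^k\phi(F)\rangle|\le\Lambda^k\,\|G\|\,[\phi],\qquad \Lambda=C(\log n)^6 .
\end{equation}

\subsection*{Step 1: the tree expansion}

We work in situation (II), where $C^{-1}\le\mu_a\le1$ and $d_a\ge M$ for $a\in\cA$. Let $f(x_0,\dots,x_k)$ be a polynomial kernel that is invariant under simultaneous rotation of its variables and belongs to $\cH_a$ as a function of $x_0$. Put $\cB_\alpha=-M\lambda_a^{-1}\partial_\alpha^{x_0}$. Invariance means that $\partial_\alpha^{x_0}f=-\sum_{v=1}^k\partial_\alpha^{x_v}f$, so
\[
f=-\lambda_a^{-1}\sum_\alpha(\partial_\alpha^{x_0})^2f=-M^{-1}\sum_\alpha\sum_{v=1}^k\partial_\alpha^{x_v}\cB_\alpha f .
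\]
For distinct indices $\mathbf i=(i_0,\dots,i_k)$ and smooth $\psi$, integration by parts gives
\begin{equation}\label{one}
\E[f(X_{\mathbf i})\psi(F)]=\sum_{c\in\cC}\sum_\alpha\E\Big[\cB_\alpha f(X_{\mathbf i})\sum_{v=1}^kJ_{i_v\alpha,c}\ \nabla_c\psi(F)\Big].
\end{equation}
Insert \eqref{jac}. By \eqref{anti}, the terms with $j\in\{i_1,\dots,i_k\}$ cancel in pairs. In the remaining terms, either $j$ is a new index, or $j=i_0$, or $c\in\cC_1$.

Accordingly, start from $f_a^{(0)}=n^{-1}p_a(x_0,x_1)$, $a\in\cA$. For $k\ge1$ and $\mathbf c=(a,c_1,\dots,c_{k-1})$ define
\[
\begin{aligned}
f^{(k)}_{\mathbf c,c}&=n^{-1}\sum_\alpha\sum_{v=1}^k\cB_\alpha f^{(k-1)}_{\mathbf c}(x_0,\dots,x_k)\,e_{c\alpha}(x_v,x_{k+1}),&&c\in\cC_2,\\
f^{(k),\circ}_{\mathbf c,c}&=n^{-1}\sum_\alpha\sum_{v=1}^k\cB_\alpha f^{(k-1)}_{\mathbf c}(x_0,\dots,x_k)\,e_{c\alpha}(x_v,x_0),&&c\in\cC_2,\\
f^{(k),\bullet}_{\mathbf c,c}&=n^{-1/2}\sum_\alpha\sum_{v=1}^k\cB_\alpha f^{(k-1)}_{\mathbf c}(x_0,\dots,x_k)\,y_{c\alpha}(x_v),&&c\in\cC_1.
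\end{aligned}
\]
These are arrays indexed by $\cA\times\cC^k$, with all other entries zero. Each $f^{(k)}_{\mathbf c,c}$ belongs to $\cH_a$ in $x_0$. It is also invariant, because the sum over $\alpha$ pairs two families that transform by the same orthogonal matrix. Thus \eqref{one} can be iterated. For smooth $\psi=(\psi_a)_{a\in\cA}$ we obtain the exact identity
\begin{equation}\label{expansion}
\sum_{a\in\cA}\E[U_a\psi_a(F)]=\sum_{k=1}^K\E\big\langle\Sigma(f^{(k),\circ})+\Sigma(f^{(k),\bullet}),\nabla^k\psi(F)\big\rangle+\E\big\langle\Sigma(f^{(K)}),\nabla^K\psi(F)\big\rangle .
\end{equation}

Unfold the recursion, fixing $\alpha$ and $v$ at each step. Each of the three kernels of order $k$ becomes a sum of $k!\binom{q+1}2^k$ terms $4^kg$. We call each such $g$ a \emph{graph kernel of order $k$}. It is a tensor product over the edges of a graph, with a factor $1/n$ per edge. The edge $(0,1)$ carries
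\[
\rho=(\rho_a)_{a\in\cA},\qquad\rho_a=4^{-k}\cB_{\alpha_k}\cdots\cB_{\alpha_1}p_a,
\]
and every other edge carries one of the vectors $e_\alpha=(e_{c\alpha})_{c\in\cC_2}$. There are three types:
\begin{itemize}
\item \emph{trees}, with $k+1$ edges, in which $0$ is a leaf;
\item \emph{marked trees}, with $k$ edges, in which $0$ is a leaf and one other vertex carries $n^{-1/2}(y_{c\alpha})_{c\in\cC_1}$;
\item \emph{unicyclic graphs}, with $k+1$ edges, in which $0$ lies on the cycle and has degree two.
\end{itemize}
The cycles of length two and three with nothing attached are called \emph{exceptional}. Proposition \ref{graphs} shows that every graph kernel occurring in \eqref{expansion} satisfies $\|\Sigma(g)\|\le(Ck)^{k/2}\eta^{k/3}$, provided the mean is subtracted in the exceptional cases.

The two exceptional means can be computed. By \eqref{repro},
\[
\sum_\alpha\int\cB_\alpha p_a(x_0,x)\,e_{c\alpha}(x,z)\,dx=2\mu_ad_a^{-1/2}\delta_{ac}\,p_a(x_0,z).
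\]
Apply this once or twice, and put $z=x_0$. The total contributions of the exceptional graphs to $\E\Sigma(f^{(1),\circ})$ and $\E\Sigma(f^{(2),\circ})$ are respectively
\[
\frac{n-1}n\,2\mu_a\delta_{ac_1}\qquad\text{and}\qquad\frac{(n-1)(n-2)}{n^2}\,4\mu_a^2d_a^{-1/2}\delta_{ac_1}\delta_{ac_2}.
\]
Replacing the two fractions by one changes these arrays by at most $C\sqrt M/n\le C\eta$ in norm. Write $\cD_a=\mu_a\nabla_a$ for the derivative with respect to $U_a$. We have shown that
\begin{equation}\label{expansion2}
\sum_{a\in\cA}\E[U_a\psi_a]=\sum_{a\in\cA}\E\big[2\cD_a\psi_a+4d_a^{-1/2}\cD_a^2\psi_a\big]+\sum_{k=1}^K\E\langle R_k,\nabla^k\psi\rangle,\qquad\|R_k\|\le(Ck)^{2k}\eta^{k/3},
\end{equation}
where all functions are evaluated at $F$ and the entries of $R_k$ lie in $\cP_{k+2}$.

\subsection*{Step 2: an approximate Stein identity}

Let $F(t)$ be obtained from $F$ by replacing $S_\ell$ with $\mathrm e^{-t/2}S_\ell+\sqrt{1-\mathrm e^{-t}}\,Z_\ell$ for $\ell\in\cA$. This defines a Markov semigroup $P_t$ in the coordinates $F$. Its generator is an Ornstein--Uhlenbeck or a Laguerre operator:
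\[
\cL=\frac12\sum_{c\in\cC}\big(\mu_c^2\nabla_c^2-F_c\nabla_c\big)\quad\text{in (I)},\qquad\cL=\sum_{a\in\cA}\Big(2\big(1+d_a^{-1/2}U_a\big)\cD_a^2-U_a\cD_a\Big)\quad\text{in (II)}.
\]
We claim that
\begin{equation}\label{stein}
|\E\,\cL\phi(F)|\le C(\log n)^{20}\eta^{1/3}[\phi].
\end{equation}

In (II), apply \eqref{expansion2} with $\psi_a=\cD_a\phi-2d_a^{-1/2}\cD_a^2\phi$. The third derivatives cancel, and
\[
\E\,\cL\phi=\sum_a\E[2\cD_a^2\phi-U_a\psi_a]=8\sum_ad_a^{-1}\E\,\cD_a^4\phi-\sum_{k=1}^K\E\langle R_k,\nabla^k\psi\rangle .
\]
The first term on the right pairs $\nabla^4\phi$ with a constant array of norm at most $CM^{-1/2}\le C\eta$. The $k$th term of the last sum pairs $\nabla^{k+1}\phi$ and $\nabla^{k+2}\phi$ with arrays of norm at most $2\|R_k\|$. Hence \eqref{IBP} gives
\[
|\E\,\cL\phi|\le C\Big(\Lambda^4\eta+\Lambda^2\sum_{k=1}^K\big(C\Lambda K^2\eta^{1/3}\big)^k\Big)[\phi].
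\]
By \eqref{par}, the ratio of the geometric series is at most $1/2$, and \eqref{stein} follows.

In (I) we have $F_c=-\mu_c^2M^{-1}\sum_{i,\alpha}\partial_{i\alpha}J_{i\alpha,c}$. One integration by parts gives
\[
\E\,\cL\phi=-\frac12\sum_{c,c'}\mu_c^2\,\E[(\Gamma-I)_{cc'}\nabla_c\nabla_{c'}\phi].
\]
Here $\Gamma$ is the average of $n$ independent positive semidefinite matrices with mean $I$ and trace $\sum_{c,\alpha}y_{c\alpha}(X_i)^2=|\cC_1|$. Thus $\|\Gamma-I\|\le|\cC_1|/\sqrt n$. Since $\mu_c\le M$, \eqref{stein} follows from \eqref{small2} and \eqref{IBP}.

\subsection*{Step 3: interpolation}

We now use the generator method of \cite{Barbour,Gotze}. By Proposition \ref{shift},
\[
d_{TV}(F+z,F)\le C/n+n^C|z|,\qquad z\in\mathbb R^{\cC}.
\]
The same holds for $F^*$. Indeed, its unchanged coordinates form a subvector of $F$, and the new ones are independent of these and of each other, with unimodal densities bounded by $C$.

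Let $h$ be the indicator of a Borel set, and let $h_\tau$ be its convolution with $\mathcal N(0,\tau^2I)$. Take $\tau=n^{-C_2}$ with $C_2$ large. Then $\E h$ and $\E h_\tau$ differ by at most $C/n$, both at $F$ and at $F^*$.

Each partial derivative of $h_\tau$ of order $j\le K+2$ is bounded by $n^{Cj}$. The semigroup preserves these bounds. In (I) this is immediate. In (II) it follows from the identity $(P_t^{(d)}u)'=\mathrm e^{-t}P_t^{(d+2)}(u')$ for the Laguerre semigroup with $d$ degrees of freedom in the variable $T_a\ge0$. The identity is obtained by writing the noncentral chi-square law as a Poisson mixture. Since $|\cC|\le n$, we conclude that $[P_sh_\tau]\le2$ for all $s\ge0$.

Finally, $\E|F(t)-F^*|\le n^C\mathrm e^{-t/2}$. Taking $t=C_3\log n$ with $C_3$ large, and using \eqref{stein}, we get
\[
|\E h(F)-\E h(F^*)|\le\frac Cn+\int_0^t|\E\,\cL P_sh_\tau(F)|\,ds\le C(\log n)^{21}\eta^{1/3}.
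\]
This is \eqref{goal}, and the theorem is proved. \qed

\section{Proof of Theorem \ref{lower}}\label{s:lower}

Let $h(x,y)$ be a centred polynomial in $\langle x,y\rangle$ of degree at most $L$. Its integral operator has an eigenvalue $\hat h_\ell$ on $\cH_\ell$, with $|\hat h_\ell|\le\int|h|$ and $\sum_\ell d_\ell\hat h_\ell^2=\int h^2$. We compare
\[
V(h)=\frac1n\Sigma(h)=\sum_{\ell=1}^L\hat h_\ell(T_\ell-d_\ell)\qquad\text{and}\qquad V^*(h)=\sum_{\ell=1}^L\hat h_\ell(T^*_\ell-d_\ell).
\]
Put $L'=\lfloor L/2\rfloor$, and let $\vartheta$ be the geodesic distance between $x$ and $y$.

\medskip\noindent\emph{Case (i).} Let $H=\sum_{\ell=0}^{L'}\sqrt{d_\ell}\,p_\ell$. Then $D:=H(x,x)=\sup|H|=\int H^2\asymp L^q$. Take $h=H^2/D-1$, so that $\int|h|\le2$ and $\E|V(h)|\le2n$. By Bernstein's inequality, $H\ge D/2$ for $\vartheta\le1/L$. Therefore $\sigma^2:=\int h^2\ge L^q/C$ for large $L$, and $\sigma/n\to\infty$. Since $|\hat h_\ell|\le2$, the Lyapunov theorem shows that $V^*(h)/\sigma$ converges to $\mathcal N(0,2)$. On the other hand $V(h)/\sigma\to0$ in probability. Hence $\delta(n,L)\to1$.

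\medskip\noindent\emph{Case (ii).} By monotonicity we may assume $L\le n$. We accumulate the skewness of pair counts in many thin annuli. Let $\kappa=\lfloor n^{1/100}\rfloor$, and for $1\le k\le\kappa$ put
\[
\Psi(u)=\Big(\frac{\sin(L'u/2)}{L'\sin(u/2)}\Big)^4,\qquad g_k=\Psi(\vartheta-k/L)+\Psi(\vartheta+k/L),\qquad h_k=\frac L{\sqrt k}\Big(g_k-\int g_k\Big).
\]
The function $g_k$ is an even trigonometric polynomial in $\vartheta$, hence a polynomial in $\cos\vartheta$, of degree at most $L$. We have $0\le g_k\le C(1+|L\vartheta-k|)^{-4}$, and $g_k\ge1/C$ when $|L\vartheta-k|\le1$. The law of $\vartheta$ is $\frac12\sin\vartheta\,d\vartheta$. Hence
\begin{equation}\label{hk}
|h_k|\le CL,\qquad\int|h_k|\le\frac{C\sqrt\kappa}L,\qquad\int g_k^3\ge\frac k{CL^2},\qquad\int g_kg_{k'}\le\frac{C\sqrt{kk'}}{L^2(1+|k-k'|)^3}.
\end{equation}
For $2\le w\le6$ set $\beta(k_1,\dots,k_w)=2^{w-1}n^{2-w}\int\prod_uh_{k_u}$. Centring the factors changes $\int\prod_ug_{k_u}$ by $O(\kappa^2L^{-4})$. It follows that
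\begin{equation}\label{beta}
\beta(k,k,k)\ge\frac L{Cn\sqrt k},\qquad\quad|\beta(k_1,\dots,k_w)|\le\frac C{(1+|k-k'|)^3}\quad\text{if }\{k_1,\dots,k_w\}=\{k,k'\}.
\end{equation}

Expand $\E\prod_{u\le w}V(h_{k_u})$ according to the multigraph formed by the $w$ pairs of indices. Multigraphs with a vertex of degree one contribute zero. So each component has $v'$ vertices and $w'\ge v'$ edges. Use the $L^1$ bound of \eqref{hk} on a spanning tree and the uniform bound on the other edges. The component then contributes a factor of at most
\[
Cn^{v'-w'}L^{w'-v'+1}(\sqrt\kappa/L)^{v'-1}\le C\kappa^{(v'-1)/2}L^{2-v'} .
\]
Up to an error $O(\kappa^3/L)$, only multigraphs whose components all have two vertices remain. Thus
\begin{equation}\label{mom}
\E\prod_{u\le w}V(h_{k_u})=\sum_\pi\prod_{B\in\pi}\beta\big((k_u)_{u\in B}\big)+O(\kappa^3/L),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,w\}$ without singletons.

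In the covariance of $V(h_k)^3$ and $V(h_{k'})^3$, every surviving partition has a block meeting both triples. By \eqref{beta}, the statistic $W=\sum_{k\le\kappa}k^{-1/2}V(h_k)^3$ therefore satisfies
\[
\E W\ge\frac{L\log n}{Cn}-o(1),\qquad\operatorname{Var}W\le C\log n .
\]
The variables $V^*(h_k)$ have covariances $\beta(k,k')$. Their joint cumulants of orders three to six are $O(\sqrt\kappa/L)$, by the eigenvalue bounds and \eqref{hk}. So \eqref{mom} holds for them with pair partitions only. The corresponding statistic $W^*$ has $\E W^*=o(1)$ and $\operatorname{Var}W^*\le C\log n$. Chebyshev's inequality gives
\[
1-\delta(n,L)\le\frac{Cn^2}{L^2\log n}\longrightarrow0,
\]
as required. \qed

\section{Auxiliary results}\label{s:aux}

We keep the notation and the standing assumptions of Section \ref{s:main}.

\subsection{Functional inequalities for zonal kernels}

An \emph{edge kernel} is a vector $\xi=(\xi_\ell)$, indexed by a subset of $\cC_2$, such that $\xi_\ell(\cdot,y)=A_\ell\,p_\ell(\cdot,y)$ for a linear contraction $A_\ell$ of $\cH_\ell$. Since $\partial_\alpha$ has norm at most $\sqrt{\lambda_\ell}$ on $\cH_\ell$, both $e_\alpha$ and $\rho$ are edge kernels.

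\begin{lemma}\label{edge}
Let $\xi$ be an edge kernel and $h$ a square-integrable array-valued function. Then, for every $x$, and likewise with the two variables exchanged:
\begin{enumerate}
\item[(a)] $\int\xi(x,y)\,dy=0$, \ $\int|\xi(x,y)|^2dy\le M$, \ $|\xi|^2\le CM^q$, \ and $|\int\xi(x,y)\otimes h(y)\,dy|\le\|h\|_2$;
\item[(b)] $\|\int\xi(\cdot,y)\otimes h(y)\,dy\|_2^2\le(\max_\ell d_\ell^{-1})\|h\|_2^2\le\eta^2\|h\|_2^2$;
\item[(c)] if $\xi$ is $e_\alpha$ or $\rho$, then $\iint|\xi|^4\le CM^q\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\xi_\ell(x,\cdot)=A_\ell^\top p_\ell(x,\cdot)$. These functions lie in the orthogonal spaces $\cH_\ell$ and have norm at most one. In particular $|\xi_\ell|^2\le d_\ell$. This gives (a), the last claim being Bessel's inequality. The operator with kernel $\xi_\ell$ equals $d_\ell^{-1/2}A_\ell$ on $\cH_\ell$ and vanishes on its orthogonal complement, which gives (b).

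For (c) we use the Gegenbauer bound $p_\ell(x,y)^2\le C\min(\ell,1/\sin\vartheta)^{q-1}$, where $\vartheta$ is the distance from $x$ to $y$ \cite[(7.33.6)]{Szego}. For $1\le M'\le M$ it yields
\begin{equation}\label{L4}
\iint\Big(\sum_{1\le\ell\le M'}p_\ell^2\Big)^2\le CM'^2\int_0^{\pi/2}\min(M',1/\vartheta)^{2q-2}\vartheta^{q-1}d\vartheta\le CM'^q\log n .
\end{equation}
If $u$ is a vector-valued polynomial of degree at most $M'$, then $\|\partial_\alpha u\|_{L^4}\le M'\|u\|_{L^4}$. Indeed, M.~Riesz's interpolation formula for trigonometric polynomials writes $\partial_\alpha u$ as a combination of rotates of $u$, with coefficients of total absolute value $M'$. Since $M/(4\lambda_a)\le1/M$ on $\cA$, applying this $k$ times proves (c) for $\rho$. For $e_\alpha$, apply it once on each dyadic block $M'/2<\ell\le M'$. By \eqref{L4}, that block contributes at most $C(M'^q\log n)^{1/2}$ to the $L^2$ norm of $|e_\alpha|^2$. These bounds sum geometrically.
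\end{proof}

\subsection{Dimension-free integration by parts}

Let $E_i$ denote integration over $X_i$, and put $Q_i=I-E_i$. If $G$ is a sum of functions of at most $m$ points each, its Hoeffding decomposition shows that
\begin{equation}\label{hoeff}
\sum_{i_1,\dots,i_s\ \mathrm{distinct}}\|Q_{i_1}\cdots Q_{i_s}G\|^2\le m^s\|G\|^2 .
\end{equation}

\begin{lemma}\label{mult}
Let $r\in\{1,2\}$, and let $f$ be a bounded vector-valued kernel of $r$ variables, centred in each variable. If $G$ is a vector with entries in $\cP_m$, $m\ge1$, then
\[
\|\langle\Sigma(f),G\rangle\|\le Cm^r\|G\|\max_{D\subset\{1,\dots,r\}}n^{(r-|D|)/2}\sup_{x_D}\|f(\cdot,x_D)\|_2 .
\]
\end{lemma}

\begin{proof}
Put $G'=\langle\Sigma(f),G\rangle$, so that $\|G'\|^2=\sum_{\mathbf i}\E[\langle f(X_{\mathbf i}),G\rangle G']$. For each $\mathbf i$, write $G=\sum_{A\subset\{1,\dots,r\}}G_{\mathbf i,A}$, where $G_{\mathbf i,A}=\prod_{u\in A}Q_{i_u}\prod_{u\notin A}E_{i_u}G$. Decompose $G'=\sum_BG'_{\mathbf i,B}$ in the same way.

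The term indexed by $(A,B)$ vanishes unless $A\cup B=\{1,\dots,r\}$. In that case put $D=A\cap B$, and fix all points except the $X_{i_u}$ with $u\notin D$. Then $G_{\mathbf i,A}$ and $G'_{\mathbf i,B}$ depend on disjoint sets of variables. By Cauchy--Schwarz, the term is at most $\sup_{x_D}\|f(\cdot,x_D)\|_2\|G_{\mathbf i,A}\|\|G'_{\mathbf i,B}\|$. By \eqref{hoeff},
\[
\sum_{\mathbf i}\|G_{\mathbf i,A}\|^2\le n^{r-|A|}m^r\|G\|^2,\qquad\sum_{\mathbf i}\|G'_{\mathbf i,B}\|^2\le n^{r-|B|}(m+r)^r\|G'\|^2 .
\]
Since $2r-|A|-|B|=r-|D|$, another application of Cauchy--Schwarz completes the proof.
\end{proof}

Although $\Gamma-I$ may have a large Hilbert--Schmidt norm, it is small as an operator on polynomials.

\begin{lemma}\label{iso}
If $G=(G_c)_{c\in\cC}$ has entries in $\cP_m$, $m\ge1$, then $\|(\Gamma-I)G\|\le Cm^3\eta\|G\|$.
\end{lemma}

\begin{proof}
Write $JG=V+V'$, where $V_{i\alpha}=\sum_cJ_{i\alpha,c}E_iG_c$ and $V'_{i\alpha}=\sum_cJ_{i\alpha,c}Q_iG_c$.

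To bound $V'_{i\alpha}$, fix $X_i$. For $c\in\cC_1$ use $\sum_cy_{c\alpha}^2\le|\cC_1|$. For $c\in\cC_2$ apply Lemma \ref{mult} to the other $n-1$ points, with $f=n^{-1}e_\alpha(X_i,\cdot)$. Lemma \ref{edge}(a) and \eqref{small} give
\[
\|V'_{i\alpha}\|\le Cm\Big(\sqrt{|\cC_1|/n}+\sqrt{M/n}+M^{q/2}/n\Big)\|Q_iG\|\le Cm\eta\|Q_iG\|.
\]
By \eqref{hoeff}, $\|V'\|\le Cm^{3/2}\eta\|G\|$.

For $V$ we integrate over $X_i$ first. Gradients of orthogonal spherical harmonics are orthogonal, so \eqref{repro} gives $\|V\|^2=\frac1n\sum_i\sum_c\E[w_{c,i}(E_iG_c)^2]$. Here $w_{c,i}=1$ for $c\in\cC_1$, and
\[
w_{c,i}=\frac{n-1}n+\frac1{n\sqrt{d_c}}\sum_{\substack{j\ne j'\\ j,j'\ne i}}p_c(X_j,X_{j'})\qquad(c\in\cC_2).
\]
By Lemma \ref{mult} with $r=2$, multiplication by $w_{c,i}-1$ has norm at most $Cm^2(d_c^{-1/2}+n^{-1})\le Cm^2\eta$ on $\cP_m$. Also, $\frac1n\sum_i\|E_iG\|^2$ lies between $(1-m/n)\|G\|^2$ and $\|G\|^2$. Hence $|\|V\|^2-\|G\|^2|\le Cm^2\eta\|G\|^2$, and so
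\[
|\E\langle G,(\Gamma-I)G\rangle|=\big|\|JG\|^2-\|G\|^2\big|\le Cm^3\eta\|G\|^2 .
\]
Apply this bound on $\cP_{m+4}$, polarize, and test against $(\Gamma-I)G$, whose entries lie in $\cP_{m+4}$.
\end{proof}

\begin{proposition}\label{ibp}
Inequality \eqref{IBP} holds.
\end{proposition}

\begin{proof}
Put $\nu=\lceil(\log n)^3\rceil$. All polynomials below lie in $\cP_m$ with $m=(K+2)(4\nu+3)\le C(\log n)^4$. By Lemma \ref{iso} and \eqref{par}, multiplication by $\Gamma-I$ has norm at most $1/2$ on this space. Consequently multiplication by $J$ has norm at most $2$.

The map $u\mapsto(M^{-1}\partial_{i\alpha}u)_{i,\alpha}$ has norm at most $Cm^{3/2}$ on $\cP_m$, because $\sum_i\lambda_{\ell_i}\le qm^3M^2$ for each spanning product. By duality, the same bound holds for $\operatorname{div}V=M^{-1}\sum_{i,\alpha}\partial_{i\alpha}V_{i\alpha}$ on vectors with entries in $\cP_m$.

Let $\Gamma$ and $J$ act on the last index of $G$, and set $H=\sum_{j<\nu}(I-\Gamma)^jG$. Then $\|H\|\le2\|G\|$ and $G=\Gamma H+(I-\Gamma)^\nu G$. The chain rule and integration by parts give
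\[
\E\langle\Gamma H,\nabla^k\phi(F)\rangle=\E\langle G',\nabla^{k-1}\phi(F)\rangle,\qquad G'=-\operatorname{div}(JH).
\]
Here $\|G'\|\le Cm^{3/2}\|G\|\le\Lambda\|G\|$. The remainder $(I-\Gamma)^\nu G$ contributes at most $2^{-\nu}\|G\|\sup|\nabla^k\phi|$. Repeat this step $k$ times; each repetition raises the index of the polynomial space by at most $4\nu+2$.
\end{proof}

The next result uses the standard localization of the Malliavin matrix; see for instance \cite{BC}.

\begin{proposition}\label{shift}
For every $z\in\mathbb R^{\cC}$, $d_{TV}(F+z,F)\le C/n+n^C|z|$.
\end{proposition}

\begin{proof}
Let $\Theta=4^K\operatorname{tr}(\Gamma-I)^{2K}$. Applying Lemma \ref{iso} $K$ times to each coordinate vector gives $\E\Theta\le n(CK^3\eta)^{2K}\le1/n$. Let $\zeta=\zeta_0(\Theta)$, where $\zeta_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Then $\E(1-\zeta)\le2/n$.

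On the support of $\zeta$, the operator norm of $\Gamma-I$ is at most $1/2$. The matrix $J$ and its first derivatives are bounded by $n^C$. Hence $|\operatorname{div}(\zeta J\Gamma^{-1}z)|\le n^C|z|$. For smooth $h$ with $0\le h\le1$ and $s\in[0,1]$,
\[
\big|\E[\zeta\langle z,\nabla h(F+sz)\rangle]\big|=\big|\E[h(F+sz)\operatorname{div}(\zeta J\Gamma^{-1}z)]\big|\le n^C|z| .
\]
Integrate over $s$ and take the supremum over $h$.
\end{proof}

\subsection{Auxiliary results on graph kernels}

In this part we are in situation (II). For a kernel $g$ of $w$ variables, define the decoupled sum
\[
\widetilde\Sigma(g)=\sum_{i_1,\dots,i_w=1}^ng(X^1_{i_1},\dots,X^w_{i_w}),
\]
where $X^1,\dots,X^w$ are independent copies of the sample. If $g=\sum_Ag_A$ is the Hoeffding decomposition of $g$, then
\begin{equation}\label{dec0}
\|\widetilde\Sigma(g)\|^2=\sum_An^{2w-|A|}\|g_A\|_2^2,\qquad\|g_A\|_2\le\Big\|\int g\,dx_{A^c}\Big\|_2 .
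\end{equation}
Viewing $g_A$ as a kernel of $w$ variables, we also have $\|\Sigma(g_A)\|^2\le|A|!\,n^{2w-|A|}\|g_A\|_2^2$. Therefore
\begin{equation}\label{dec}
\|\Sigma(g)\|^2\le2^ww!\,\|\widetilde\Sigma(g)\|^2,
\end{equation}
and the same holds after centring both sums.

In a decoupled sum, the subtrees hanging from a vertex form a random field on the sphere. To describe these fields, let $e=(e_{c\alpha})_{c,\alpha}$ and $y=(y_{c\alpha})_{c,\alpha}$, with $\alpha$ now included among the array indices. A \emph{branch field} is built from the constant $1$ and the \emph{mark} $n^{-1/2}y$ by two operations. The first is the tensor product of independent fields. The second is
\[
\Phi\longmapsto\Phi',\qquad\Phi'(x)=\frac1n\sum_{j=1}^ne(x,X'_j)\otimes\Phi(X'_j),
\]
with a fresh sample $X'$. The \emph{size} of a field is the number of times the second operation is used. The fields that occur in graph kernels have fixed values of $\alpha$. They are subarrays of branch fields, so they obey the same upper bounds.

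\begin{lemma}\label{branch}
Let $\Phi$ be a branch field of size $s$. Then $\vv(\Phi)=\E|\Phi(x)|^2$ does not depend on $x$. Moreover:
\begin{enumerate}
\item[(a)] $\vv(\Phi)\le\eta^{2s}$ if $\Phi$ has no mark, and $\vv(\Phi)\le\eta^{2s}|\cC_1|/n$ if it has one mark;
\item[(b)] if $\Phi$ has no mark and $s\ge1$, then $\E|\int h\otimes\Phi|^2\le s\eta^{2s}n^{-1}\|h\|_2^2$ for every deterministic $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rotating $x$ and all the samples transforms $\Phi(x)$ by an orthogonal matrix, so $\E|\Phi(x)|^2$ is constant. Since $\sum_\alpha\partial_\alpha^2=\Delta$, we have $\iint|e|^2\le M$. For the same reason, the integral operator with kernel $e$, acting in either variable, has squared norm $\max_cd_c^{-1}\le1/\ell_0$.

The quantity $\vv$ is multiplicative under independent tensor products, and equals $|\cC_1|/n$ for the mark. Given $\Phi$, split $\Phi'$ into its mean and its fluctuation, and integrate over $x$. This gives
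\begin{equation}\label{step}
\vv(\Phi')\le\Big(\frac Mn+\frac1{\ell_0}\Big)\vv(\Phi)\le\eta^2\vv(\Phi),
\end{equation}
which proves (a).

We prove (b) by induction. For a product, condition on one factor and apply the induction hypothesis to a factor of positive size; then use (a). For $\Phi'$, with $\Phi$ of size $s$, put $h'=\int h(x)\otimes e(x,\cdot)\,dx$. This function is centred, and $\|h'\|_2\le\eta\|h\|_2$. Since $\int h\otimes\Phi'=\frac1n\sum_jh'(X'_j)\otimes\Phi(X'_j)$,
\[
\E\Big|\int h\otimes\Phi'\Big|^2\le\frac{\|h'\|_2^2\,\vv(\Phi)}n+\E\Big|\int h'\otimes\Phi\Big|^2\le\frac{(s+1)\eta^{2s+2}}n\|h\|_2^2 .
\]
When $s=0$ we have used that $\int h'=0$.
\end{proof}

\begin{proposition}\label{graphs}
Let $g$ be a graph kernel of order $k\le K$, with $k=K$ if $g$ is an unmarked tree. If $g$ is not exceptional, then $\|\Sigma(g)\|\le(Ck)^{k/2}\eta^{k/3}$. If $g$ is exceptional, the same bound holds for $\Sigma(g)-\E\Sigma(g)$.
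\end{proposition}

\begin{proof}
There are at most $k+2$ variables. By \eqref{dec}, it suffices to prove $\|\widetilde\Sigma(g)\|^2\le C^k\eta^{2k/3}$, after centring in the exceptional cases.

\smallskip\noindent\emph{Trees and marked trees.} Here $\widetilde\Sigma(g)=\frac1n\sum_{i,j}\rho(X_i^0,X_j^1)\otimes\Phi(X_j^1)$, where $\Phi$ is the field hanging from vertex $1$. The summands are centred in $X^0_i$. Arguing as in \eqref{step}, with $d_a\ge M$, we find
\[
\|\widetilde\Sigma(g)\|^2\le n\Big(\frac Mn+\frac1M\Big)\vv(\Phi).
\]
For an unmarked tree of order $K$, this is at most $2n\eta^{2K}\le\eta^K$. For a marked tree, $\Phi$ has size $k-1$, and \eqref{small2} gives the bound $\eta^{2k}$.

\smallskip\noindent\emph{Unicyclic graphs.} Relabel the cycle as $0,1,\dots,r$, with $r\ge1$. Its edges carry $\xi^0=\rho,\xi^1,\dots,\xi^r$. Its vertices carry independent unmarked fields $\Phi_0=1,\Phi_1,\dots,\Phi_r$, of total size $s=k-r$. Put
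\[
W(x_0,\dots,x_r)=\bigotimes_{u=0}^r\Phi_u(x_u)\otimes\xi^u(x_u,x_{u+1}),\qquad x_{r+1}=x_0 .
\]
Condition on the fields and apply \eqref{dec0} to $n^{-r-1}W$. This yields
\begin{equation}\label{cyc}
\|\widetilde\Sigma(g)\|^2\le\sum_{A\subset\{0,\dots,r\}}I_A,\qquad I_A=n^{-|A|}\,\E\Big\|\int W\,dx_{A^c}\Big\|_2^2 .
\end{equation}
In the exceptional cases $W$ is deterministic, and centring removes the term $A=\emptyset$.

Consider an arc of the cycle with $b$ edges. Let $H(x,x')$ be the product of its edge kernels and interior fields, integrated over its interior vertices. Let $s'$ be the total size of the interior fields. Start from the last edge, whose squared $L^2$ norm at fixed $x'$ is at most $M$. Then alternately multiply by an independent field and apply an edge operator. Lemmas \ref{edge}(b) and \ref{branch}(a) give the first of the following bounds. Using Bessel's inequality from Lemma \ref{edge}(a) at the final step gives the second:
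\begin{equation}\label{arc}
\E\|H\|_2^2\le M\eta^{2(b-1)+2s'}\quad(b\ge1),\qquad\sup_{x,x'}\E|H(x,x')|^2\le M\eta^{2(b-2)+2s'}\quad(b\ge2).
\end{equation}

\smallskip\noindent\emph{The terms $A\ne\emptyset$.} The vertices of $A$ cut the cycle into $|A|$ arcs. At fixed $x_A$, the expectation of $|\int W\,dx_{A^c}|^2$ factorizes over these arcs and over the fields at $A$. All the fields together contribute at most $\eta^{2s}$.

Suppose that some arc has $b\ge2$. Bound all such arcs uniformly by \eqref{arc}. The remaining edges form a forest, and they integrate to at most $M$ each. Assign one factor $1/n$ to each arc. An arc with $b=1$ then contributes $M/n\le\eta$. An arc with $b\ge2$ contributes at most $\eta^{2(b-1)}\le\eta^b$. Thus $I_A\le\eta^{r+1+2s}\le\eta^{k+1}$.

Otherwise $A$ is the whole cycle. The integral $\int\prod_u|\xi^u(x_u,x_{u+1})|^2$ is the trace of a product of $r+1\ge2$ integral operators. Bound two of them in Hilbert--Schmidt norm by Lemma \ref{edge}(c). The others have operator norm at most $M$, by the Schur test. By \eqref{small},
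\[
I_A\le C\,\frac{M^q\log n}{n^2}\Big(\frac Mn\Big)^{r-1}\eta^{2s}\le C\eta^{2k}.
\]

\smallskip\noindent\emph{The term $A=\emptyset$.} Integrate over $x_0$ first. No field hangs from this vertex, and
\[
\int\xi^r_c(x_r,x_0)\rho_a(x_0,x_1)\,dx_0=\delta_{ac}\,d_a^{-1/2}\rho'_a(x_r,x_1)
\]
for some edge kernel $\rho'$.

If $r=1$ and $g$ is not exceptional, then $s=k-1\ge1$. Since $|d_a^{-1/2}\rho_a'(x,x)|\le1$, Lemma \ref{branch}(b) gives
\[
I_\emptyset=\sum_{a\in\cA}\E\Big|\int d_a^{-1/2}\rho_a'(x,x)\Phi_1(x)\,dx\Big|^2\le\frac Mn\,s\eta^{2s}\le k\eta^{2k}.
\]

If $r\ge2$ and $g$ is not exceptional, then $k\ge3$. Let $H$ be the arc from $1$ to $r$ that avoids $0$; it has $r-1$ edges. The functions $\rho'_a$ are orthogonal in $L^2(\Sp^q\times\Sp^q)$ and have norm at most one. Bessel's inequality, $d_a\ge M$ and \eqref{arc} give
\[
I_\emptyset\le M^{-1}\,\E\iint|\Phi_1(x)\otimes H(x,x')\otimes\Phi_r(x')|^2\,dx\,dx'\le\eta^{2(r-2)+2s}=\eta^{2(k-2)}\le\eta^{2k/3}.
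\]

The sum \eqref{cyc} has at most $2^{k+1}$ terms, so the proof is complete.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} V. Bally and L. Caramellino, On the distances between probability density functions, \emph{Electron. J. Probab.} 19 (2014).

\bibitem{Barbour} A. D. Barbour, Stein's method for diffusion approximations, \emph{Probab. Theory Related Fields} 84 (1990), 297--322.

\bibitem{BDMP} S. Bourguin, C. Durastanti, D. Marinucci and G. Peccati, Gaussian approximations of nonlinear statistics on the sphere, arXiv preprint (2014); \emph{J. Math. Anal. Appl.} 436 (2016).

\bibitem{BDMT} S. Bourguin, C. Durastanti, D. Marinucci and A. P. Todino, Spherical Poisson waves, arXiv:2203.04721.

\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. Z. R\'acz, Testing for high-dimensional geometry in random graphs, \emph{Random Structures Algorithms} 49 (2016), 503--532.

\bibitem{CH} L. Cai and Q. Hu, Approximation theorems for high-dimensional canonical $U$-statistics: Gaussian chaos and phase transition, arXiv:2609.20529.

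\bibitem{CYZ} Z.-J. Cai, J.-C. Yang and Z.-S. Zhang, Improved Berry--Esseen bounds for multivariate nonlinear statistics in convex distance, arXiv:2610.10022.

\bibitem{DP} C. D\"obler and G. Peccati, Quantitative de Jong theorems in any dimension, \emph{Electron. J. Probab.} 22 (2017).

\bibitem{DMP} C. Durastanti, D. Marinucci and G. Peccati, Normal approximations for wavelet coefficients on spherical Poisson fields, \emph{J. Math. Anal. Appl.} 409 (2014), 212--227.

\bibitem{Gine} E. Gin\'e, Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms, \emph{Ann. Statist.} 3 (1975), 1243--1266.

\bibitem{Gotze} F. G\"otze, On the rate of convergence in the multivariate CLT, \emph{Ann. Probab.} 19 (1991), 724--739.

\bibitem{IK} S. Imai and Y. Koike, Gaussian approximation for high-dimensional $U$-statistics with size-dependent kernels, arXiv:2504.10866.

\bibitem{Jupp} P. E. Jupp, Data-driven Sobolev tests of uniformity on compact Riemannian manifolds, \emph{Ann. Statist.} 36 (2008), 1246--1260.

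\bibitem{NP} I. Nourdin and G. Peccati, Cumulants on the Wiener space, \emph{J. Funct. Anal.} 258 (2010), 3775--3791.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{YG} J. Yang and Y. Guan, Fourier analysis of spatial point processes, arXiv:2401.06403.

\end{thebibliography}

\end{document}
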